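# Sampling zeros without fast sampling, and the minimal excitation for continuous-time system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a continuous-time system of relative degree $r$ is sampled increasingly fast through a zero-order hold, $r-1$ zeros of the sampled model tend to negative real limits. We prove that these zeros do not require fast sampling. For every strictly proper, real rational, single-input single-output system whose poles oscillate below the Nyquist frequency, the sampled model has at least $r-1$ distinct negative real zeros. The same holds for every nonnegative hold that acts within one sampling interval. The count and the Nyquist bound are sharp.

We then consider identification among stable models of order $n$ and relative degree at least $r$ that satisfy the same Nyquist condition. For inputs with no spectral line at the Nyquist frequency, a system without pole-zero cancellations is globally identifiable if and only if the input spectrum contains at least $2n-r+1$ points. The usual indirect approach needs $2n$. For steady-state multisine data in white Gaussian noise, a two-step estimator is consistent and asymptotically efficient down to this threshold. At the threshold, every local minimum of its criterion is global.

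## I. Introduction

Continuous-time (CT) models are usually estimated from experiments in which a digital input passes through a hold and the output is sampled. Direct methods fit the CT parameters to these data, whereas indirect methods fit a discrete-time (DT) model and convert it [1]. The two approaches treat the relative degree differently. A CT model of order $n$ and relative degree $r$ has $2n-r+1$ parameters, but its DT equivalent generally has $2n$ nonzero coefficients.

González, Rojas and Welsh [2] showed how to recover the accuracy lost through the surplus coefficients. Following the indirect prediction error method [3], they project the converted estimate onto the models of the required relative degree and obtain an asymptotically efficient estimator. Their construction leaves two questions. What property of the DT model corresponds to the relative degree? And can this property replace input excitation, as well as reduce variance?

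The classical answer to the first question is asymptotic. Åström, Hagander and Sternby [4] proved that, as the sampling period tends to zero, $r-1$ *sampling zeros* approach the roots of an Euler–Frobenius polynomial. These roots are simple and negative [5], [6]. At a fixed sampling period, systems with real poles and no finite zeros are covered by the theory of exponential splines [7], and relations between real poles and real zeros are studied in [8]. We know of no corresponding result for arbitrary numerators and complex poles.

On the second question, the consistency analysis of Pan et al. [9] requires persistent excitation of order $2n$ under a zero-order hold, whatever the relative degree. Remark 8 of that paper attributes the excess over the number of parameters to the enlarged numerator of the sampled model. Multisines applied without a hold, as in [10], pose a different problem, since the data then contain values of the CT transfer function itself.

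This paper answers both questions whenever the poles oscillate below the Nyquist frequency, which is the sampling assumption of [2] and [9]. We show that the relative degree is encoded in vanishing moments of the DT transfer function along the negative real axis. These moments force $r-1$ sign changes on that axis, for the zero-order hold and for every other nonnegative hold acting within one interval. Applying this to the difference of two stable models shows that one spectral line per CT parameter, away from the Nyquist frequency, suffices for global identifiability.

Section II formulates the problem and Section III recalls the indirect approach. Section IV proves the theorem on sampling zeros, and Section V derives its consequences for identification. Section VI gives examples and Section VII concludes.

## II. Problem formulation

Consider a real, strictly proper transfer function $G(s)=B(s)/A(s)$. Its impulse response $g(t)=\sum\operatorname{Res}\,[G(s)e^{st}]$ is regarded as an entire function of $t$. The relative degree is at least $r$ if and only if

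$$g(0)=g'(0)=\dots=g^{(r-2)}(0)=0. \tag{1}$$

Let $h$ be the sampling period. We say that $G$ satisfies the *Nyquist condition* if $|\operatorname{Im}p|<\pi/h$ for each pole $p$. Rescaling time, we take $h=1$, so that the poles lie in

$$\mathbb S=\{s\in\mathbb C:\ |\operatorname{Im}s|<\pi\}.$$

A *nonnegative hold* is a nonzero, finite, nonnegative measure $\mu$ on $(0,1)$. The input sample $u_k$ is applied during $(k,k+1)$ with profile $u_k\,\mu(\cdot-k)$. Lebesgue measure gives the zero-order hold (ZOH). Other examples are short rectangular pulses, decaying exponentials and delayed impulses. We fix such a hold throughout and write

$$F(s)=\int e^{-s\tau}\mu(d\tau).$$

The DT equivalent of $G$ is

$$H(z)=(\mathcal HG)(z)=\sum_{k\ge1}z^{-k}\int g(k-\tau)\,\mu(d\tau).$$

The map $\mathcal H$ is linear. If $G(s)=\mathbf c^\top(sI-\mathbf A)^{-1}\mathbf b$, then

$$H(z)=\mathbf c^\top(zI-e^{\mathbf A})^{-1}e^{\mathbf A}F(\mathbf A)\mathbf b. \tag{2}$$

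In particular, if $A(s)=\prod_{j=1}^n(s-p_j)$, then

$$H(z)=\frac{B_d(z)}{\prod_{j=1}^n(z-e^{p_j})},\qquad \deg B_d\le n-1, \tag{3}$$

with $B_d$ real. When all $p_j\in\mathbb S$, this denominator has no root in $(-\infty,0]$.

For identification, fix $1\le r\le n$. Let $\theta$ collect the free coefficients of a monic $A$ of degree $n$ and of a $B$ of degree at most $n-r$. Its dimension is

$$n_\theta=2n-r+1.$$

The model set $\Theta_r$ consists of all $\theta$ for which the roots of $A$ lie in $\mathbb S$ and have negative real parts. It is open and unbounded. We write $G_\theta=B/A$ and $H_\theta=\mathcal HG_\theta$. The measurements are

$$y_k=H_{\theta_0}(q)u_k+e_k,\qquad k=1,\dots,N, \tag{4}$$

where $q$ is the forward shift and the $e_k$ are independent $\mathcal N(0,\sigma^2)$ variables. The true parameter $\theta_0\in\Theta_r$ is assumed to have coprime numerator and denominator. Our aim is to find which inputs determine $\theta_0$, and to estimate it efficiently from the least excitation possible.

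## III. The indirect approach and sampling zeros

The estimator of [2] begins with a DT model of the form (3) with $2n$ free coefficients. It converts the DT estimate and its covariance to continuous time, and then sets the leading $r-1$ numerator coefficients to zero by a weighted projection. The DT information matrix must be nonsingular, and this requires at least $2n$ points in the input spectrum.

The number $2n$ also appears in the usual identifiability argument for the CT model. By (3), the numerator of $H_\theta-H_{\theta_0}$ has degree at most $2n-1$. If it vanishes at $2n$ points of the unit circle, it vanishes identically.

To reach $2n-r+1$ points, it is enough to show that $r-1$ roots of this numerator always lie elsewhere. The difference $G_\theta-G_{\theta_0}$ has relative degree at least $r$, so its sampling zeros are the natural candidates. However, the limit theorem of [4] concerns a fixed system as $h\to0$. Here $h$ is fixed, while the poles and zeros of the difference vary over an unbounded set. We therefore need a statement that holds for all these systems at once.

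## IV. The relative degree in discrete time

In this section $G$ is any real, strictly proper rational function with poles in $\mathbb S$, and $H=\mathcal HG$. The system may be unstable or non-minimum phase, and its poles may be repeated.

For a real polynomial $P$, define

$$\psi_P(w)=\operatorname{Im}\big[P(w+i\pi)F(w-i\pi)\big],\qquad w\in\mathbb R.$$

We first express the derivatives in (1) as linear functionals of $H$. The formula is in the spirit of Ramanujan's master theorem [11, Ch. XI], which interpolates a sequence by integrating its generating function along the negative axis.

**Theorem 4.1.** *The function $F$ has no zero in the closed strip $\overline{\mathbb S}$, and for every real polynomial $P$,*

$$\Big[P\Big(\frac d{dt}\Big)g\Big](0)=-\frac1\pi\int_{-\infty}^{\infty}H(-e^w)\,\frac{\psi_P(w)}{|F(w+i\pi)|^2}\,dw. \tag{5}$$

*The integral converges absolutely. In particular, for the ZOH, $G$ has relative degree at least $r$ if and only if*

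$$\int_0^\infty H(-x)\,(\log x)^j\,\frac{dx}{1+x}=0,\qquad j=0,\dots,r-2. \tag{6}$$

*Proof.* For $|v|\le\pi$ and $0<\tau<1$ we have $\cos(v(\tau-\tfrac12))\ge\sin\pi\tau$. Choose $\varepsilon\in(0,\tfrac12)$ with $\mu([\varepsilon,1-\varepsilon])>0$. Then, for some $c>0$,

$$
\begin{aligned}
|F(w+iv)|&\ge\operatorname{Re}\big[e^{iv/2}F(w+iv)\big]\ge\int e^{-\tau w}\sin(\pi\tau)\,\mu(d\tau)\\
&\ge c\min\{e^{-\varepsilon w},e^{-(1-\varepsilon)w}\}.
\end{aligned}
$$

Thus $F$ has no zero in $\overline{\mathbb S}$. Since $H$ is bounded near $0$ and is $O(1/z)$ at infinity, we also obtain

$$H(e^s)/F(s)=O\big(e^{-\varepsilon|\operatorname{Re}s|}\big)\quad\text{as }|\operatorname{Re}s|\to\infty\text{ in }\overline{\mathbb S}. \tag{7}$$

Next, the function

$$
\begin{aligned}
\chi(s,p)&=\frac{e^pF(p)}{e^s-e^p}-\frac{F(s)}{s-p}\\
&=F(p)\Big[\frac1{e^{s-p}-1}-\frac1{s-p}\Big]-\frac{F(s)-F(p)}{s-p}
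\end{aligned}
$$

is holomorphic for $|\operatorname{Im}(s-p)|<2\pi$. Applying (2) to a minimal realisation gives

$$H(e^s)-F(s)G(s)=\mathbf c^\top\chi(s,\mathbf A)\mathbf b,$$

which is holomorphic near $\overline{\mathbb S}$. Hence $H(e^s)/F(s)$ and $G(s)$ have the same poles and principal parts in that strip.

Integrate $P(s)H(e^s)/F(s)$ anticlockwise around the rectangle $|\operatorname{Re}s|\le L$, $|\operatorname{Im}s|\le\pi$. For large $L$ the residues sum to

$$\sum\operatorname{Res}\,[PG]=[P(d/dt)g](0).$$

By (7), the vertical sides contribute nothing as $L\to\infty$, and the horizontal integrals converge absolutely. On both horizontal sides $e^s=-e^w$, so together they contribute

$$-2i\int_{-\infty}^\infty H(-e^w)\operatorname{Im}\frac{P(w+i\pi)}{F(w+i\pi)}\,dw.$$

Dividing by $2\pi i$ proves (5).

For the ZOH, $1/F(w+i\pi)=(w+i\pi)/(1+e^{-w})$. Taking $P(s)=s^j$ and $x=e^w$ gives

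$$g^{(j)}(0)=-\frac1\pi\int_0^\infty H(-x)\,\operatorname{Im}\big[(\log x+i\pi)^{j+1}\big]\,\frac{dx}{1+x}.$$

The imaginary part is a polynomial in $\log x$ of degree exactly $j$. Hence (1) and (6) are equivalent. ∎

Formula (5) shows that $H=0$ implies $G=0$. For a fixed denominator of degree $n$ with roots in $\mathbb S$, the map $B\mapsto B_d$ in (3) is therefore a linear bijection on the real polynomials of degree less than $n$.

As in the theory of orthogonal polynomials, the vanishing moments (6) force sign changes. To use this argument for a general hold, we need the functions $\psi_P$ to obey the same bound on zeros as polynomials.

**Lemma 4.1.** *If $P\ne0$ is real and $\deg P\le d$, then $\psi_P$ has at most $d$ real zeros, counted with multiplicity.*

*Proof.* Write $\psi_j$ for $\psi_P$ with $P(s)=s^j$, and let

$$W_d(w)=\det\big[\psi_j^{(l)}(w)\big]_{j,l=0}^d.$$

We use the classical Wronskian criterion [12, Ch. XI]: if $W_0,\dots,W_d$ have no zero on an interval, then every nontrivial combination of $\psi_0,\dots,\psi_d$ has at most $d$ zeros there, counted with multiplicity. It is thus enough to prove that no $W_d$ has a real zero.

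Suppose $W_d(w_0)=0$. Then there is a real monic polynomial $Q$, of degree $d'\le d$, such that

$$[Q(\partial_w)\psi_j](w_0)=0,\qquad j=0,\dots,d.$$

For real $t$ and $w$, put

$$\kappa(t,w)=\operatorname{Im}\big[e^{t(w+i\pi)}F(w-i\pi)\big]=\int e^{(t-\tau)w}\sin\pi(t+\tau)\,\mu(d\tau),$$

and define

$$f(t)=[Q(\partial_w)\kappa](t,w_0)=\int Q(t-\tau)e^{(t-\tau)w_0}\sin\pi(t+\tau)\,\mu(d\tau). \tag{8}$$

The last expression is entire in $t$. We count its zeros in two ways.

*Lower bound.* Since $\partial_t^j\kappa(0,w)=\psi_j(w)$, the function $f$ vanishes to order at least $d+1$ at $0$. Moreover, for every integer $k$ and real $w$,

$$\int\kappa(k-\tau,w)\,\mu(d\tau)=\operatorname{Im}\big[(-1)^ke^{kw}|F(w+i\pi)|^2\big]=0.$$

Applying $Q(\partial_w)$ at $w_0$ gives $\int f(k-\tau)\,\mu(d\tau)=0$. Because $\mu$ is nonnegative and nonzero, $f$ has a zero in every open interval $(k-1,k)$. For each positive integer $L$, it therefore has at least $2L+d+1$ zeros in $(-L,L)$.

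*Exact count.* The number $F(w_0-i\pi)$ has positive imaginary part, so it equals $\rho e^{i\phi}$ with $\rho>0$ and $0<\phi<\pi$. By (8), as $|t|\to\infty$ in $\mathbb C$,

$$e^{-tw_0}f(t)=\rho\,t^{d'}\sin(\pi t+\phi)+O\big(|t|^{d'-1}e^{\pi|\operatorname{Im}t|}\big).$$

Consider the square $|\operatorname{Re}t|\le L$, $|\operatorname{Im}t|\le L$. On its boundary,

$$|\sin(\pi t+\phi)|^2=\sin^2(\pi\operatorname{Re}t+\phi)+\sinh^2(\pi\operatorname{Im}t)\ge c\,e^{2\pi|\operatorname{Im}t|},$$

with $c>0$ independent of the positive integer $L$. For large $L$, Rouché's theorem shows that $f$ has as many zeros in the square as $t^{d'}\sin(\pi t+\phi)$, namely $2L+d'$. Since $d'\le d$, this contradicts the lower bound. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $G\ne0$ be a real rational function of relative degree $r\ge1$ that satisfies the Nyquist condition. For every nonnegative hold, its DT equivalent changes sign at no fewer than $r-1$ distinct points of $(-\infty,0)$.*

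*Proof.* The function $w\mapsto H(-e^w)$ is real analytic and not identically zero. Suppose that it changes sign exactly at $w_1,\dots,w_d$, where $0\le d\le r-2$.

The $d$ linear equations $\psi_P(w_l)=0$ have a solution $P\ne0$ of degree at most $d$. By Lemma 4.1, these zeros of $\psi_P$ are simple and there are no others. Thus $H(-e^w)\psi_P(w)$ does not change sign and is not identically zero, so the right side of (5) is nonzero. The left side vanishes by (1), which is a contradiction. ∎

### A. Properties

The next theorem shows that the count is exact, and that the relative degree alone places no restriction on where the negative zeros lie.

**Theorem 4.3.** *Fix a nonnegative hold and $r\ge2$.*

*(a) Let $A$ be real and monic of degree $n\ge r$, with roots in $\mathbb S$. Let $Z$ be any real polynomial of degree $n-r$ with no root in $(-\infty,0)$. Then there is a real $B$ of degree $n-r$ such that $B_d/Z$ is a polynomial of degree $r-1$ with simple negative roots.*

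*(b) Any $r-1$ distinct negative numbers form the complete set of negative zeros of $\mathcal HG$ for some stable $G$ with real poles and relative degree $r$. The order of $G$ may depend on these numbers.*

*Proof.* (a) Divisibility of $B_d$ by $Z$ imposes $n-r$ linear conditions on the $n-r+1$ coefficients of $B$, so there is a solution $B\ne0$. By Theorem 4.2, $B_d/Z$ has at least $r-1$ distinct negative roots, and its degree is at most $r-1$. If $\deg B<n-r$, the same theorem would give a further root, which is impossible.

(b) Let $Z$ be the monic polynomial with the prescribed roots. Let $\mathcal T$ be the convex set of real rational functions $T$ that are positive on $(-\infty,0]$, are $O(z^{-r})$ at infinity, and have their only pole at $1/2$. Each product $ZT$ equals $\mathcal HG$ for a unique $G$ whose only pole is $-\log2$. The map

$$T\mapsto\big(g(0),\dots,g^{(r-2)}(0)\big)$$

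is linear. If its image contains $0$, the corresponding $G$ has relative degree at least $r$, and exactly $r$ by Theorem 4.2.

Otherwise, separating $0$ from this convex image and using (5) gives a real $P\ne0$ of degree at most $r-2$ such that

$$\int_{-\infty}^\infty T(-e^w)\,\frac{Z(-e^w)\psi_P(w)}{|F(w+i\pi)|^2}\,dw\ge0\quad\text{for all }T\in\mathcal T. \tag{9}$$

By Lemma 4.1, $\psi_P$ cannot vanish at all $r-1$ sign changes of $Z(-e^w)$. Hence $Z(-x_0)\psi_P(\log x_0)<0$ for some $x_0>0$.

Choose integers $0<a<b$ such that $c=(a/b)(x_0+\tfrac12)-x_0>0$, and put

$$T_0(z)=\frac{(c-z)^a}{(\frac12-z)^b}.$$

The function $T_0(-x)$ increases strictly on $[0,x_0]$ and decreases strictly to zero afterwards. For $m\ge r$ we have $T_0^m\in\mathcal T$, and the integral in (9) converges absolutely. As $m\to\infty$, this integral is dominated by any fixed neighbourhood of $\log x_0$ and becomes negative. This contradicts (9). ∎

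Theorem 4.2 also covers three other sampling schemes. Their zeros have been studied in the fast-sampling limit in [5], [13] and [14], respectively.

**Corollary 4.1.** *Let $G$ be as in Theorem 4.2.*

*(a) Its first-order hold equivalent, with linear interpolation, has at least $r$ distinct negative zeros.*

*(b) The ZOH equivalent of $G(s)e^{-s\delta}$, $0<\delta<1$, has at least $r$ distinct negative zeros.*

*(c) If $G$ is stable and is driven by CT white noise, the spectrum of its sampled stationary output has at least $r-1$ distinct zeros in $(-1,0)$.*

*Proof.* The system $G(s)/s$ has relative degree $r+1$. The model in (a) is $z-1$ times its ZOH equivalent. The model in (b) is $1-z^{-1}$ times its equivalent under the unit point mass at $\delta$.

For (c), let $\gamma$ be the autocovariance, and let $\gamma_+$ be the entire extension of its restriction to $t\ge0$. The system $sG(s)G(-s)$ has relative degree $2r-1$ and step response $\gamma_+(t)-\gamma_+(-t)$. For any exponential polynomial $a$,

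$$\sum_{k\ge1}a(k)z^{-k}=-\sum_{k\le0}a(k)z^{-k}$$

as rational functions. Hence the ZOH equivalent of this system is $(1-z^{-1})S(z)$, where $S(z)=\sum_{k\in\mathbb Z}\gamma(k)z^{-k}$ is the sampled spectrum. By Theorem 4.2, $S$ has at least $2r-2$ sign changes on the negative axis. Since $S(z)=S(1/z)$, none is at $-1$ and half of them lie in $(-1,0)$. ∎

## V. Identification with minimal excitation

We now return to (4). The link with Section IV is the following interpolation property.

**Lemma 5.1.** *Let $C$ be a real polynomial of degree $2n$ whose roots lie in $\mathbb S$ and have negative real parts. Let $P$ be real with $\deg P\le2n-r$. If $\mathcal H(P/C)$ vanishes at $n_\theta$ distinct points of $\{|z|\ge1\}\setminus(-\infty,-1]$, then $P=0$.*

*Proof.* If $P\ne0$, Theorem 4.2 supplies $r-1$ further zeros. The nonzero numerator in (3) would then have $2n$ roots, although its degree is at most $2n-1$. ∎

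We use the lemma for differences and for derivatives of models:

$$\frac BA-\frac{\tilde B}{\tilde A}=\frac{B\tilde A-\tilde BA}{A\tilde A},\qquad
\delta G=\frac{A\,\delta B-B\,\delta A}{A^2}. \tag{10}$$

Both numerators have degree at most $2n-r$. By stability, the series defining $H_\theta$ can be differentiated term by term in $\theta$ for $|z|\ge1$, so $\delta H=\mathcal H(\delta G)$. If $A$ and $B$ are coprime, then $\delta G=0$ implies that $A$ divides $\delta A$. As $\deg\delta A<n$, this gives $\delta A=\delta B=0$.

Let the input have spectral measure $\Phi_u$ on the unit circle. Let $M$ be the number of points other than $-1$ in its support, possibly infinite. A sinusoid of frequency in $(0,\pi)$ contributes two points and a constant contributes one. The input fails to distinguish $\theta$ from $\theta_0$ when

$$\int|H_\theta-H_{\theta_0}|^2\,d\Phi_u=0. \tag{11}$$

The information matrix per sample is $\mathcal I=\sigma^{-2}\int\nabla H_{\theta_0}(\nabla H_{\theta_0})^*\,d\Phi_u$.

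**Theorem 5.1.** *Consider a nonnegative hold and a coprime $\theta_0\in\Theta_r$.*

*(a) If $M\ge2n-r+1$, then $\theta_0$ is the only solution of (11) in $\Theta_r$, and $\mathcal I$ is nonsingular.*

*(b) If $M<2n-r+1$ and $-1$ is not in the support of $\Phi_u$, then the solutions of (11) near $\theta_0$ form a manifold of dimension $2n-r+1-M$.*

*Proof.* (a) By continuity, (11) makes $H_\theta-H_{\theta_0}$ vanish on the support of $\Phi_u$. Lemma 5.1 and (10) give $G_\theta=G_{\theta_0}$, and coprimeness gives $\theta=\theta_0$. Similarly, if $\delta\theta^\top\mathcal I\,\delta\theta=0$, then $\delta H$ vanishes on the support. Hence $\delta G=0$ and $\delta\theta=0$.

(b) Add $n_\theta-M$ distinct real points greater than $1$ to the support. By conjugate symmetry, the values of $H_\theta$ on the enlarged set have $n_\theta$ real coordinates. Their Jacobian at $\theta_0$ is invertible, by Lemma 5.1 and (10). The $M$ coordinates belonging to the original points therefore have a Jacobian of rank $M$, and the implicit function theorem applies. ∎

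*Remark 5.1.* Part (b) can be applied in $\Theta_1$, after padding $\theta_0$ with zeros. Thus, when there is no line at $-1$ and

$$2n-r+1\le M<2n,$$

the CT system is globally identifiable, although a continuum of DT models of order $n$ reproduces its steady-state output. In this range the first step of the method in [2] has no unique limit to estimate.

*Remark 5.2.* The same count holds for transient experiments. If the system starts at rest and $u_0\ne0$, the noise-free outputs $y_1,\dots,y_{n_\theta}$ determine $\theta_0$ in $\Theta_r$. Indeed, agreement of these outputs gives $H_\theta-H_{\theta_0}=O(z^{-n_\theta-1})$. The numerator of the difference then has degree at most $r-2$, so it vanishes by Theorem 4.2.

### A. An efficient two-step estimator

The projection idea of [2], [3] remains usable at the threshold if the first step estimates frequency response values, as is customary in frequency-domain identification [15]. Let

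$$u_k=\sum_{j=1}^MU_jz_j^k \tag{12}$$

be a real multisine, with $U_j\ne0$ and distinct $z_j\ne-1$ on the unit circle. Assume that the system is in steady state.

Let $\eta(\theta)\in\mathbb R^M$ list the real and imaginary parts of $H_\theta(z_j)$ for $\operatorname{Im}z_j>0$, together with $H_\theta(1)$ if $1$ is among the $z_j$. Then (4) becomes

$$y_k=\varphi_k^\top\eta(\theta_0)+e_k,$$

with known trigonometric regressors $\varphi_k$. The matrix $R_N=N^{-1}\sum_{k=1}^N\varphi_k\varphi_k^\top$ is positive definite for $N\ge M$, by the Vandermonde determinant. It converges to a positive diagonal matrix $R$.

First compute the least-squares estimate $\hat\eta_N$ in this linear regression. Then minimise

$$V_N(\theta)=\big(\hat\eta_N-\eta(\theta)\big)^\top R_N\big(\hat\eta_N-\eta(\theta)\big),\qquad\theta\in\Theta_r. \tag{13}$$

This criterion differs from the mean squared output error by a constant, so its minimisers are exactly the maximum likelihood estimates.

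**Theorem 5.2.** *Consider steady-state data from (4) and (12), with a nonnegative hold, a coprime $\theta_0\in\Theta_r$ and $M\ge2n-r+1$. Almost surely, $V_N$ attains its minimum over $\Theta_r$ for all large $N$. Any measurable choice of minimisers satisfies*

$$\hat\theta_N\to\theta_0\ \text{ a.s.},\qquad \sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$

*Proof.* Since $\Theta_r$ is not compact, we first show that

$$\theta^{(l)}\in\Theta_r\ \text{ and }\ \eta(\theta^{(l)})\to\eta(\theta_0)\quad\Longrightarrow\quad\theta^{(l)}\to\theta_0. \tag{14}$$

If the $z_j$ contain a conjugate-closed subset of size $n_\theta$, select it and put $r'=r$. Otherwise $n_\theta$ is odd and $1$ is not among the $z_j$. In that case $r$ is even and $M\ge n_\theta+1$, so we select $(n_\theta+1)/2$ conjugate pairs and put $r'=r-1$. In either case we have selected $2n-r'+1$ points.

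Regard $\Theta_r$ as a subset of $\Theta_{r'}$, and let $\eta'$ be the evaluation map on $\Theta_{r'}$ at the selected points. By Lemma 5.1 and (10), its Jacobian at $\theta_0$ is square and invertible. Hence $\eta'$ maps every small neighbourhood $\mathcal U$ of $\theta_0$ onto a neighbourhood of $\eta'(\theta_0)$. We may take all points of $\mathcal U$ to be coprime. By Theorem 5.1(a), no point of $\Theta_{r'}$ outside $\mathcal U$ is then mapped into $\eta'(\mathcal U)$. This proves (14).

The error $\hat\eta_N-\eta(\theta_0)$ has law $\mathcal N(0,\sigma^2R_N^{-1}/N)$. By the Borel–Cantelli lemma it tends to zero almost surely. Since $R_N\to R$, there is a constant $c$ such that $V_N(\theta)\le V_N(\theta_0)$ implies

$$\|\eta(\theta)-\eta(\theta_0)\|\le c\,\|\hat\eta_N-\eta(\theta_0)\|. \tag{15}$$

By (14), this sublevel set eventually lies in any prescribed compact neighbourhood of $\theta_0$ in $\Theta_r$. This proves existence and consistency.

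Let $J(\theta)$ be the Jacobian of $\eta$, and put $J=J(\theta_0)$. As $J$ has full column rank, (15) gives $\hat\theta_N-\theta_0=O_p(N^{-1/2})$. Expanding the stationarity condition

$$J(\hat\theta_N)^\top R_N\big(\hat\eta_N-\eta(\hat\theta_N)\big)=0$$

yields

$$\sqrt N(\hat\theta_N-\theta_0)=(J^\top RJ)^{-1}J^\top R\,\sqrt N\big(\hat\eta_N-\eta(\theta_0)\big)+o_p(1).$$

The limiting covariance is $\sigma^2(J^\top RJ)^{-1}=\mathcal I^{-1}$. ∎

### B. Local minima

Local minima are a central practical concern in [2]. For DT output-error models, special inputs are known to exclude non-global ones [16]. Lemma 5.1 gives such a result for sampled CT models of any relative degree.

**Theorem 5.3.** *Consider a nonnegative hold and the input (12) with $M=2n-r+1$. For every $N\ge M$ and every output record, each local minimiser of $V_N$ in $\Theta_r$ has $V_N=0$. All local minimisers are therefore global, and they all represent the same transfer function.*

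*Proof.* Let $\theta$ be a local minimiser. For a real, stable, strictly proper $K$ with poles in $\mathbb S$, let $E(K)\in\mathbb R^M$ be the real coordinates of the values of $\mathcal HK$ at the $z_j$. Define

$$\Lambda(K)=\big(\hat\eta_N-\eta(\theta)\big)^\top R_NE(K).$$

By Lemma 5.1, the map $P\mapsto E(P/A^2)$ is a bijection from the real polynomials of degree at most $2n-r$ onto $\mathbb R^M$. To prove $V_N(\theta)=0$, it suffices to show that

$$\Lambda(P/A^2)=0\quad\text{whenever }\deg P\le2n-r. \tag{16}$$

Write $A=A_1C$ and $B=B_1C$, where $C$ is the monic greatest common divisor, of degree $\ell$. If $B=0$, then $C=A$. For every real monic $C'$ of degree $\ell$ close to $C$, the model $(B_1C',A_1C')$ is close to $\theta$ and has the same transfer function. It is therefore also a local minimiser. Stationarity at that model gives

$$\Lambda\Big(\frac{A_1\,\delta B-B_1\,\delta A}{A_1^2C'}\Big)=0,\qquad\deg\delta B\le n-r,\quad\deg\delta A\le n-1.$$

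The kernel of $(\delta B,\delta A)\mapsto A_1\delta B-B_1\delta A$ consists of the pairs $(B_1T,A_1T)$ with $\deg T<\ell$. It has dimension $\ell$, so the image is the whole space of polynomials of degree at most $2n-r-\ell$. Hence

$$\Lambda\Big(\frac{Q}{A_1^2C'}\Big)=0\quad\text{whenever }\deg Q\le2n-r-\ell.$$

Taking $C'=C$ gives $\Lambda(QC/A^2)=0$. Taking $C'=C+\varepsilon T$ with $\deg T<\ell$, and differentiating at $\varepsilon=0$, gives $\Lambda(QT/A^2)=0$. The products $QC$ and $QT$ span all polynomials of degree at most $2n-r$, which proves (16).

Finally, two models with zero cost agree at all the $z_j$. By Lemma 5.1 and (10), they have the same transfer function. ∎

*Remark 5.3.* A minimiser need not exist for every finite record, although one exists eventually by Theorem 5.2. Theorem 5.3 also does not prevent a descent algorithm from approaching the boundary of $\Theta_r$ or leaving every bounded set.

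## VI. Examples

### A. The Rao–Garnier system

The benchmark of [17], which is also used in [2], is

$$G(s)=\frac{-6400s+1600}{(s^2+4s+400)(s^2+s+4)}.$$

Here $n=4$ and $r=3$. The Nyquist condition reads $h<\pi/\sqrt{396}\approx0.158$, and it holds for every sampling period applied to this system in [2]. Throughout this range, the ZOH equivalent has at least two distinct negative zeros.

Any three held sinusoids with distinct frequencies in $(0,\pi/h)$ determine the six CT parameters within $\Theta_3$. For such an input, the estimator (13) is asymptotically efficient and its criterion has no non-global local minimum. In contrast, a two-dimensional family of fourth-order DT models fits the noise-free steady-state output exactly.

### B. Crossing the Nyquist frequency

Take $h=1$ and $G(s)=\omega^3/[s(s^2+\omega^2)]$. The step response is $\omega t-\sin\omega t$, so the ZOH numerator is

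$$B_d(z)=(\omega-\sin\omega)(z^2+1)+2(\sin\omega-\omega\cos\omega)z.$$

Its discriminant equals

$$4\omega(1-\cos\omega)\big[2\sin\omega-\omega(1+\cos\omega)\big].$$

For $0<\omega<\pi$, both roots are negative, as Theorem 4.2 requires. For $\pi<\omega<2\pi$, the discriminant is negative and neither root is real. By continuity, this persists if all poles are moved slightly into the left half-plane. Thus the strip in Theorem 4.2 cannot be widened, even for stable systems.

### C. A hold that changes sign

For $G(s)=1/s^2$, the sampled numerator is

$$B_d(z)=z\int(1-\tau)\,\mu(d\tau)+\int\tau\,\mu(d\tau).$$

The signed profile $\mu(d\tau)=(3-5\tau)\,d\tau$ places the only zero at $z=1/4$. Nonnegativity therefore cannot be dropped. Generalised holds are known to allow zero assignment [18]. Theorem 4.2 shows that, under the Nyquist condition, a hold acting within one interval must change sign if it is to leave fewer than $r-1$ negative zeros.

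## VII. Conclusions

Under the Nyquist condition, the relative degree of a CT system is recorded exactly by vanishing moments of its sampled transfer function. For every nonnegative hold acting within one interval, these moments force at least $r-1$ negative real zeros. As a consequence, a stable coprime system is identifiable within its model class from $2n-r+1$ spectral lines away from the Nyquist frequency, which is $r-1$ fewer than an unconstrained DT model needs. With steady-state multisine data and white Gaussian noise, estimation remains asymptotically efficient at this threshold, and the criterion there has no non-global local minima.
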